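# The number of stable points of iterative hard thresholding, and the cost of exact sparse least squares, in noisy compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cartis and Thompson analysed Iterative Hard Thresholding (IHT) through its fixed points and found that, without noise, there is often only one. We treat Gaussian noise of any positive variance, with no lower bound on the nonzero signal entries. Let the matrix be $n\times N$ Gaussian with $n\le N$, let $k\to\infty$ be the sparsity parameter, and put $\ell=\ln(eN/k)$. We prove three results, each holding with probability tending to one.

First, if the signal has at most $k/2$ nonzeros and $Ck\ell^3\le n\le k^2/(C\ln N)$, the logarithm of the number of fixed points for stepsize $\alpha\in[1/2,1]$ is $k(1-\alpha+k/n)$, up to a factor $O(\ell^4)$. Second, for every $k$-sparse signal and $n\le k^2$, the global minimizer of $k$-sparse least squares can be computed and certified in time $\exp(O(k^2\ell^4/n))$ times a polynomial. Third, if the signal has at most $k/2$ nonzeros and $n\ge Ck\ell$, any algorithm limited to $k^{-\nu}(k^2/n)^{1/3}$ matrix-vector products, for fixed $\nu>0$, fails to find the support of that minimizer. The upper bounds extend to deterministic matrices under a restricted isometry condition.

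## 1 Introduction

In compressed sensing one observes
$$b=Ax^*+e\in\mathbb R^n,\tag{1.1}$$
where $x^*\in\mathbb R^N$ has at most $k$ nonzero entries, $e$ is noise, and $2k\le n\le N$. A natural estimate of $x^*$ is the solution $\hat x$ of
$$\min_x\ \Psi(x):=\|Ax-b\|^2\quad\text{subject to}\quad\|x\|_0\le k,\tag{1.2}$$
known in statistics as best subset selection. This problem is hard in the worst case [3, 4]. In practice it is attacked by integer programming [5], local search [6, 7] and projected gradient methods such as IHT [2].

Cartis and Thompson [1] studied IHT through its *stable points*, assuming that the signal, matrix and noise are independent. For Gaussian matrices and zero noise they gave conditions under which $x^*$ is the only stable point. With noise, they bounded the distance from every stable point to $x^*$. This leaves open how many stable points there are, and how difficult it is to find the one that solves (1.2).

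The published guarantees we know for solving (1.2) exactly require a margin. Some assume that the nonzero entries of $x^*$ stand well above the noise [8, 9, 10]. Others assume a gap between the selected and rejected coordinates at the solution [8, 12]. Without a margin, one can match the optimal value by using more than $k$ coordinates [11]. A margin on $x^*$ is unavailable as soon as $k$ overestimates the number of strong entries, and that is the situation we address.

Write $\ell=\ln(eN/k)$. Our main contributions, all for Gaussian noise of arbitrary positive variance, are the following.

**1) We determine the exponential order of the number of stable points, up to logarithms.** Let $A$ be Gaussian, $Ck\ell^3\le n\le k^2/(C\ln N)$, $\|x^*\|_0\le k/2$ and $\alpha\in[1/2,1]$. With high probability, the set $\mathcal S_\alpha$ of fixed points for stepsize $\alpha$ satisfies
$$c\,k\Big(1-\alpha+\frac kn\Big)\le\ln|\mathcal S_\alpha|\le C\,k\Big(1-\alpha+\frac kn\Big)\ell^4 .$$
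So arbitrarily weak noise splits the single fixed point into exponentially many. At unit stepsize the exponent is $k^2/n$.

**2) We solve (1.2) exactly in time with the same exponent.** For Gaussian $A$, $n\le k^2$ and every $k$-sparse signal, IHT followed by a search among nearby supports finds and certifies $\hat x$ with probability at least $1-5e^{-k^2/n}$. The cost is $\exp(Ck^2\ell^4/n)$ times a polynomial, compared with $\binom Nk$ for exhaustive search. The underlying theorem applies to any fixed matrix satisfying a restricted isometry condition.

**3) We prove an unconditional lower bound for matrix-vector methods.** Let $A$ be Gaussian, $n\ge Ck\ell$ and $\|x^*\|_0\le k/2$. An algorithm that accesses $A$ through $k^{-\nu}(k^2/n)^{1/3}$ products finds the optimal support with vanishing probability, whatever else it computes. This concerns finding the solution on ordinary random instances. No certificate is demanded and no complexity conjecture is used.

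The upper bounds start from a device of [1]: fix a support and separate its coefficients from its residual. We then compare the probability that the support is a bad stable point with the probability that it is optimal. The latter probabilities sum to one, so the factor $\binom Nk$ disappears from the union bound. This is related to isolation arguments in smoothed analysis [15]. Both lower bounds exploit the fact that best subset selection has many more than $k$ degrees of freedom [16], although it is locally a projection of rank $k$.

**Outline of the paper.** Section 2 describes the algorithms. Section 3 gives deterministic conditions for descent, optimality and convergence, and Section 4 supplies the probabilistic estimates. Section 5 states, discusses and proves the main results. Section 6 concludes.

**Notation.** A *support* is a $k$-element subset of $\{1,\dots,N\}$, and $d(\Gamma,\Gamma')=|\Gamma\setminus\Gamma'|$. Subscripts restrict vectors and select columns, and $P_\Gamma$ projects onto the range of $A_\Gamma$. We put
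$$E=A^TA-I,\qquad z=A^Te,\qquad \phi=A(\hat x-x^*),\qquad \ell_s=\ln(eN/s).$$
The restricted isometry constant $R_s$ is the largest spectral norm of an $s\times s$ principal submatrix of $E$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Limits are taken as $k\to\infty$, and all other parameters may depend on $k$.

## 2 Iterative hard thresholding and its stable points

Let $H_k$ keep the $k$ entries of largest magnitude and set the rest to zero.

**Algorithm 2.1 (IHT [2]).** Given $\alpha>0$, set $x^0=0$ and $x^{t+1}=H_k\big(x^t+\alpha A^T(b-Ax^t)\big)$.

For a support $\Gamma$, let $x^\Gamma$ be the least squares solution on $\Gamma$. Let $\varrho=b-Ax^\Gamma$ and $g=A^T\varrho$, so that $g_\Gamma=0$. Order the magnitudes of $x^\Gamma$ on $\Gamma$ as $y_1\le\dots\le y_k$, and those of $g$ off $\Gamma$ as $\theta=\theta_1\ge\theta_2\ge\cdots$.

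**Definition 2.2 (Stable supports [1]).** A support is *$\alpha$-stable* if $y_1\ge\alpha\theta$. The set of such supports is $\mathcal S_\alpha$.

**Definition 2.3 (Matrix-vector algorithms).** A *$T$-query algorithm* receives $b$, requests at most $T$ products $Av$ or $A^Tu$ for adaptively chosen vectors, and returns a support. It may be randomized, and its other computations are unrestricted.

This class contains IHT with any stepsize rule based on such products, its accelerated variants and approximate message passing. It also contains pursuit methods whose least squares steps are solved iteratively.

We assume the following throughout.

**A.1** The signal $x^*$ is fixed and $k$-sparse. The noise has i.i.d. $\mathcal N(0,\sigma^2/n)$ entries, independent of $A$, with $\sigma>0$.

Rescaling $x^*$ and $e$ together, we take $e\sim\mathcal N(0,I_n)$ in all lemmas and proofs.

If $R_{2k}<1$, then almost surely every support has $y_1>0$, $\theta>0$ and $y_1\ne\alpha\theta$, and the values $\Psi(x^\Gamma)$ are distinct. Indeed, each exception lies in the zero set of a nonzero polynomial in $e$. Thus $\hat x$ is unique, with support $\hat\Gamma$, and the fixed points of IHT correspond one-to-one to $\mathcal S_\alpha$.

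We use two standard facts. For $0<D\le N$,
$$\#\{\Gamma':d(\Gamma,\Gamma')\le D\}\le(eN/D)^{2D}.\tag{2.1}$$
Also, the singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$ [20, Chapter 9]. We call $A$ *Gaussian* if its entries are i.i.d. $\mathcal N(0,1/n)$. For such $A$ and $s\ell_s\le n$, a union bound gives
$$\mathbb P\big(R_s>C\sqrt{s\ell_s/n}\big)\le2e^{-s\ell_s}.\tag{2.2}$$

## 3 Deterministic conditions

### 3.1 A descent condition

**Lemma 3.1.** Let $R_{2k}<1$.

(a) If $\hat x$ has $k$ nonzero entries, then $\hat\Gamma$ is $(1+R_2)^{-1}$-stable.

(b) Let $\alpha\in[1/2,1]$ and $\Gamma\notin\mathcal S_\alpha$. Let $i\in\Gamma$ attain $y_1$ and $j\notin\Gamma$ attain $\theta$. Suppose $\|P_{\Gamma\setminus i}(A_i\pm A_j)\|^2\ge\beta$ for both signs, where $\beta\in[0,1]$. Then replacing $i$ by $j$ lowers $\Psi(x^\Gamma)$ by at least $\theta^2(1-\alpha+\beta/2-2R_2)$.

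(c) If $\hat x',\phi'$ correspond to a second noise vector $e'$, then
$$0\le\Psi(\hat x')-\Psi(\hat x)\le2(e-e')^T(\phi-\phi').$$

*Proof.* Part (a) is essentially in [7]. Take $i,j$ as in (b), set entry $i$ to zero, and set entry $j$ to $y_1\operatorname{sign}g_j$. The change in $\Psi$ is nonnegative and at most $-2y_1\theta+2(1+R_2)y_1^2$.

For (b), let $Q=I-P_{\Gamma\setminus i}$. The new value is at most
$$\|Q(b-g_jA_j)\|^2=\|\varrho\|^2-2\theta^2+\|Q(x_i^\Gamma A_i-g_jA_j)\|^2.$$
Put $\lambda=y_1/\theta<\alpha$. By convexity the last term is at most
$$\theta^2\big[\lambda(2+2R_2-\beta)+(1-\lambda)(1+R_2)\big]\le\theta^2\big[1+\alpha(1-\beta)+2R_2\big].$$

For (c), let $\Psi'$ be the objective for $e'$. The nonnegative numbers $\Psi(\hat x')-\Psi(\hat x)$ and $\Psi'(\hat x)-\Psi'(\hat x')$ sum to $2(e-e')^T(\phi-\phi')$. ∎

### 3.2 An optimality condition

The upper bounds use the following assumption, in which $\varepsilon_0$ is a sufficiently small absolute constant.

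**A.2** The matrix $A$ is fixed. For an integer $1\le r\le k$ and some $\gamma>0$,
$$R_{2r}\le\gamma r\qquad\text{and}\qquad\varepsilon:=\gamma k\ell_r\le\varepsilon_0 .$$

Split vectors into blocks of $r$ entries, as in [13]. For $s$-sparse $v$ and $t$-sparse $w$ this gives
$$|v^TEw|\le\gamma\sqrt{(s+r)(t+r)}\,\|v\|\|w\|.\tag{3.1}$$
In particular $R_{2k}\le3\varepsilon_0$. Put $\alpha_0=1-\gamma r\ge0.9$. By Lemma 3.1(a), $\hat\Gamma$ is almost surely $\alpha_0$-stable.

**Definition 3.2 (Depth).** The *depth* of an $\alpha_0$-stable support with $\theta>0$ is the largest $j\le k$ such that
$$y_j<\theta_j+60\gamma(j+r)\theta .$$
It is zero if there is no such $j$.

If the depth is $m$ and $\max(2m,1)\le d\le k$, then
$$\sum_{m<j\le d}(y_j-\theta_j)\ge15\gamma d(d+2r)\theta,\qquad y_j-\theta_j\ge-\gamma r\theta\ \text{ for all }j.\tag{3.2}$$

The next lemma is a multiscale version of the gap conditions in [8, 12].

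**Lemma 3.3.** Assume A.2 and let $\Gamma$ have depth $m$. If $\Gamma'\ne\Gamma$ and $\Psi(x^{\Gamma'})\le\Psi(x^\Gamma)$, then $d(\Gamma,\Gamma')<2m$. In particular, a support of depth zero is the unique optimal support.

*Proof.* Let $h=x^{\Gamma'}-x^\Gamma$, $I=\Gamma\setminus\Gamma'$, $J=\Gamma'\setminus\Gamma$, $d=|I|$ and $\mu=2\gamma(2d+r)$. By (3.1),
$$|h^TEh|\le4\gamma k\|h_{\Gamma\cap\Gamma'}\|^2+\mu\|h_{I\cup J}\|^2.$$
Therefore
$$0\ge\|Ah\|^2-2g^Th\ge(1-\mu)\big(\|x^\Gamma_I\|^2+\|h_J\|^2\big)-2g_J^Th_J\ge(1-\mu)\|x_I^\Gamma\|^2-\frac{\|g_J\|^2}{1-\mu}.$$
Since $\mu\le0.1$, it follows that
$$\sum_{j\le d}(y_j^2-\theta_j^2)\le\|x_I^\Gamma\|^2-\|g_J\|^2\le3\mu d\theta^2=\gamma d(12d+6r)\theta^2.$$
Suppose $d\ge2m$. Terms with $j>m$ are at least $0.9\,\theta(y_j-\theta_j)$, and the others are at least $-2\gamma r\theta^2$. By (3.2) the sum is at least $\gamma d(13.5d+26r)\theta^2$, a contradiction. ∎

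### 3.3 A convergence condition

**Lemma 3.4.** Assume A.2 and let $\Gamma$ have depth $m\le r$. The IHT iterates with $\alpha=1$ satisfy
$$\|x^t-x^\Gamma\|_1\le2^{-t}\sqrt{2k}\,\|x^\Gamma\|+10\,\theta\sqrt{mr}.$$

*Proof.* We use a multiple of the norm in [21]:
$$\|h\|_*=\sqrt r\,\inf\Big\{\sum_i\|h^i\|:\ h=\sum_ih^i,\ \|h^i\|_0\le r\Big\}.$$
Block decomposition gives
$$\|h\|_1\le\|h\|_*\le\sqrt{\|h\|_0+r}\,\|h\|,\qquad\|(Eh)_S\|\le\gamma\sqrt{|S|+r}\,\|h\|_*.$$

Write $x=x^\Gamma$, $h=x^t-x$, $p=-Eh$ and $a=\gamma\|h\|_*$. Then $x^{t+1}=H_k(x+g+p)$. Let $\Gamma'$ be the selected support, define $I,J,d$ as before, and put $q=\sqrt{d(d+r)}$.

Entries of $x+g+p$ in $J$ are at least as large in magnitude as those in $I$. Hence
$$\sum_{j\le d}(y_j-\theta_j)\le\|p_I\|_1+\|p_J\|_1\le2aq,\qquad\|x_I\|\le\theta\sqrt d+2a\sqrt{d+r}.$$
If $d\ge\max(2m,1)$, the first sum is at least $15\gamma\theta q^2$ by (3.2), so $\theta q\le\frac2{15}\|h\|_*$. Otherwise $q\le\sqrt{6mr}$. Since $x^{t+1}-x=p_{\Gamma'}+g_J-x_I$, in both cases
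$$\|x^{t+1}-x\|_*\le6ka+2\theta q\le\tfrac12\|h\|_*+5\theta\sqrt{mr}.$$
Iterating proves the claim. ∎

## 4 Probabilistic quantification

**Roadmap for Section 4.** Lemma 4.1 bounds the depth of all stable supports at once. Lemmas 4.2–4.4 describe a typical Gaussian instance, and their proofs are in Appendix A. Lemma 4.5 limits what adaptive queries can discover.

### 4.1 A union bound without the binomial coefficient

**Lemma 4.1.** Assume A.1 and A.2. With probability at least $1-(C\varepsilon)^r-e^{-r\ell_r}$, every $\alpha_0$-stable support has depth less than $r$ and satisfies $\|x^\Gamma-x^*\|^2\le Ck\ell_r$.

*Proof.* Let $\mathcal E$ be the event that $\|z_S\|^2\le18r\ell_r$ whenever $|S|=r$. We have $\|z_S\|^2\le2\|P_Se\|^2$, so Gaussian concentration and a union bound give $\mathbb P(\mathcal E^c)\le e^{-r\ell_r}$. On $\mathcal E$,
$$\|z_S\|^2\le54k\ell_r\quad\text{whenever }|S|\le2k.\tag{4.1}$$

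*Step 1: large depth forces a small threshold.* Let $e\in\mathcal E$ and let $\Gamma$ be $\alpha_0$-stable. Choose a support $\Lambda\supseteq\operatorname{supp}x^*$. Put $h=x^\Gamma-x^*$ and $p=h+g=z-Eh$.

Stability gives $\|g_{\Lambda\setminus\Gamma}\|\le2\|p_{\Gamma\setminus\Lambda}\|$, so
$$\|h\|\le3\|p_{\Gamma\cup\Lambda}\|\le3\|z_{\Gamma\cup\Lambda}\|+3R_{2k}\|h\|.\tag{4.2}$$
Thus $\|h\|^2\le Ck\ell_r$. By (3.1), $\|p_S\|\le C_1\sqrt{r\ell_r}$ whenever $|S|=r$. Hence fewer than $r$ entries of $p$ exceed $C_1\sqrt{\ell_r}$ in magnitude.

Suppose $\theta>2C_1\sqrt{\ell_r}$. All entries of $p$ on $\Gamma\setminus\Lambda$ exceed $\theta/2$ in magnitude, $p=g$ outside $\Gamma\cup\Lambda$, and $|\Lambda\setminus\Gamma|=|\Gamma\setminus\Lambda|$. So fewer than $r$ entries of $g$ exceed $\theta/2$ in magnitude. Then $\theta_r\le\theta/2$, and the depth is less than $r$.

Consequently, depth at least $r$ implies $\theta\le2C_1\sqrt{\ell_r}$.

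*Step 2: a change of variables.* Fix $\Gamma$ and $m\ge r$. Let $\Omega$ be the set of $e\in\mathcal E$ for which $\Gamma$ is $\alpha_0$-stable with depth $m$. Use $(\varrho,x^\Gamma_\Gamma)$ as affine coordinates for $e$. All the $\theta_j$ depend only on $\varrho$. Put
$$w=\big(\gamma r+60\gamma(m+r)\big)\theta\le121\gamma m\theta .$$
Keep $\varrho$ and the signs of the coefficients fixed, and replace each magnitude $y\ge\alpha_0\theta$ by
$$y+w+(\varepsilon^{-1}-1)\min(y-\alpha_0\theta,\ w).$$
This defines an injective map $e\mapsto e'=e+A_\Gamma\Delta$ on $\Omega$ with three properties.

- Its Jacobian is at least $\varepsilon^{-m}$, because $y_m<\alpha_0\theta+w$.
- At $e'$ the support $\Gamma$ has depth zero. Indeed, all magnitudes have increased and are now at least $\theta+60\gamma(m+r)\theta$.
- We have $\|\Delta\|\le\sqrt k\,w/\varepsilon\le Cm/\sqrt{k\ell_r}$ by Step 1. So (4.1) gives $\|e'\|^2-\|e\|^2=2z_\Gamma^T\Delta+\|A_\Gamma\Delta\|^2\le Cm$.

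By Lemma 3.3, the image lies in $\{\hat\Gamma=\Gamma\}$. Therefore
$$\mathbb P(\Omega)\le(C\varepsilon)^m\,\mathbb P(\hat\Gamma=\Gamma).$$
Summing over $\Gamma$, and then over $m\ge r$, completes the proof. ∎

### 4.2 Typical Gaussian instances

The lower bounds use the next assumption, with a sufficiently large absolute constant $C_0$.

**A.3** The matrix $A$ is Gaussian, $n\ge C_0k\ell$, and $\|x^*\|_0\le k/2$.

Since $N\ge n$, increasing $C_0$ also makes $\ell$ as large as needed.

**Lemma 4.2.** Assume A.1 and A.3. With probability tending to one, $R_{3k}\le1/2$ and the following hold.

(a) If $\Psi(x^\Gamma)\le\|e\|^2$, then $\|x^\Gamma-x^*\|^2\le Ck\ell$ and $\theta\ge\sqrt\ell/2$. If $\Gamma$ is also $\frac12$-stable, then $\theta\le C\sqrt\ell$.

(b) $\|e\|^2-\Psi(\hat x)=2e^T\phi-\|\phi\|^2\ge k\ell/4$. Moreover $\|\phi\|^2\le Ck\ell$, and the $k$ nonzero entries of $\hat x$ have magnitude at least $\sqrt\ell/4$.

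**Lemma 4.3 (Descent).** Assume in addition that $C_0k\ell^3\le n\le k^2/(C_0\ln N)$. Let $\alpha\in[1/2,1]$ and $\kappa=1-\alpha+k/n$. With probability tending to one, every $\Gamma\notin\mathcal S_\alpha$ satisfying
$$\Psi(x^\Gamma)\le\Psi(\hat x)+\kappa k\ell/4$$
admits a single swap that lowers $\Psi(x^\Gamma)$ by at least $c\kappa\ell$.

**Lemma 4.4 (Isolation).** Assume A.1 and $R_{2k}<1$, and let $t>0$ satisfy $tn\to0$. With probability tending to one,
$$\Psi(x)-\Psi(\hat x)\ge t\|A(x-\hat x)\|^2\quad\text{for all $k$-sparse }x.$$

### 4.3 What further queries can discover

Consider a deterministic procedure that queries a Gaussian matrix in two phases, each with at most $T'$ queries. We require every right query $Av$ to be followed by the left query $A^T(Av)$.

Let $V_i$ and $U_i$ be the spans of all right and left query vectors up to the end of phase $i$. Then $AV_i\subseteq U_i$. Suppose phase one produces a vector $b\in U_1$, which defines $\Psi$, and a $k$-sparse vector $x^{(1)}\in V_1$. Suppose phase two produces a $k$-sparse vector $x^{(2)}\in V_2$.

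**Lemma 4.5.** Let $n\ge C_0k\ell$ and $T'^2/n\to0$. Let $\tau,\eta>0$ with $\eta\sqrt{nT'}\to0$. With probability tending to one, uniformly over procedures, the inequality $\Psi(x^{(1)})\le\min_{\|x\|_0\le k}\Psi(x)+\tau^2$ implies
$$\operatorname{dist}(Ax^{(2)},U_1)^2\le\frac4\eta\big(\Psi(x^{(2)})-\Psi(x^{(1)})+\tau^2\big).$$

*Proof.* We show that a violation would let a statistically undetectable change of $A$ overturn the optimality of $x^{(1)}$.

*Step 1: innovations.* We may take each query to be a unit vector orthogonal to earlier queries on the same side. Let $U,V$ be the current spans.

By the usual conditioning argument [17, 18], the block $P_{U^\perp}AP_{V^\perp}$ is still Gaussian given the past. A right query $v$ therefore reveals an *innovation*
$$w=P_{U^\perp}Av\sim\mathcal N(0,P_{U^\perp}/n),$$
and a left query $u$ reveals $q=P_{V^\perp}A^Tu\sim\mathcal N(0,P_{V^\perp}/n)$. Each query is a function of earlier innovations. At the end we have the orthogonal decomposition
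$$A=\sum wv^T+\sum uq^T+P_{U_2^\perp}AP_{V_2^\perp}.\tag{4.3}$$

Let $v_i,w_i$ be the right queries and innovations of phase two. The query following $v_i$ is $w_i/\|w_i\|$; call its innovation $q_i$. The $w_i$ are orthogonal to each other and to $U_1$. Since $w_i$ is orthogonal to the images of all earlier right queries,
$$A^Tw_i=\|w_i\|^2v_i+\|w_i\|q_i.\tag{4.4}$$

Write $x_\perp=P_{V_1^\perp}x$. With probability tending to one, every $\|w_i\|$ lies in $[0.9,1.1]$ and, for all $k$-sparse $x$,
$$\operatorname{dist}(Ax,U_1)\le2\|x_\perp\|,\qquad\sum_i(q_i^Tx)^2\le\|x_\perp\|^2/100.\tag{4.5}$$
To see (4.5), condition on phase one. The vectors $x_\perp$ lie in at most $e^{k\ell}$ fixed subspaces of dimension at most $k$. The first bound follows from $P_{U_1^\perp}Ax=P_{U_1^\perp}Ax_\perp$, the singular value estimate and a union bound.

For the second, note that $q_i^Tx=q_i^Tx_\perp$. Add to each $q_i$ a conditionally independent $\mathcal N(0,P_V/n)$ vector, with $V$ the current span. The resulting vectors are i.i.d. $\mathcal N(0,I_N/n)$. By the same union bound, the matrix with these rows has norm at most $1/20$ on all the subspaces. The added rows have expected squared Frobenius norm at most $2T'^2/n\to0$. This proves (4.5). Call the event just described $\mathcal H$.

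*Step 2: an undetectable perturbation.* For $0<s\le0.1$ put
$$A_s=A-s\sum_iw_iv_i^T.$$
Consider the modified procedure that divides each phase-two right innovation by $1-s$ before choosing later queries. By (4.3), on $A_s$ it makes the same queries as the original procedure makes on $A$. It sees the same innovations and final block, except that $w_i$ is replaced by $(1-s)w_i$.

On a Gaussian matrix, the modified procedure sees innovations with the laws in Step 1. In either case, the matrix is the same function of the innovations and final block. The chain rule for relative entropy and Pinsker's inequality give
$$d_{TV}\big(\operatorname{law}A_s,\operatorname{law}A\big)\le Cs\sqrt{nT'}.\tag{4.6}$$

Phase one is identical for $A$ and $A_s$, and $A_sx^{(1)}=Ax^{(1)}$. For $k$-sparse $x$, put $c_i=v_i^Tx$. By (4.4) and $b\perp w_i$,
$$\Psi(x)-\|b-A_sx\|^2=(2s-s^2)\sum_ic_i^2\|w_i\|^2+2s\sum_ic_i\|w_i\|\,q_i^Tx .\tag{4.7}$$
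We have $\sum c_i^2\le\|x_\perp\|^2$, with equality for $x=x^{(2)}$. On $\mathcal H$, therefore, (4.7) is always at most $3s\|x_\perp\|^2$, and it is at least $s\|x_\perp\|^2$ for $x=x^{(2)}$.

*Step 3: anticoncentration.* For any matrix $B$, run phase one on $B$ and define
$$Z(B)=\inf_{\|x\|_0\le k,\ x_\perp\ne0}\frac{\|b-Bx\|^2-\|b-Bx^{(1)}\|^2+\tau^2}{\|x_\perp\|^2}.$$
Let $\mathcal B$ be the event that $\mathcal H$ holds and the claimed implication fails. On $\mathcal B$ we have $Z(A)\ge0$, while (4.5) shows that the ratio at $x^{(2)}$ is less than $\eta$. For $s\ge2\eta$, Step 2 then gives $Z(A_s)\in[-3s,-s/2)$. By (4.6),
$$\mathbb P\big(Z(A)\in[-3s,-s/2)\big)\ge\mathbb P(\mathcal B)-Cs\sqrt{nT'}.$$
For $s=2\eta\,6^j$, $0\le j<M$, these intervals are disjoint. Hence $\mathbb P(\mathcal B)\le1/M+o(1)$ for every fixed $M$. ∎

## 5 Stable points and the cost of exact minimization

**Roadmap for Section 5.** We state the upper bounds and the two lower bounds, and then discuss them. Their proofs occupy Sections 5.3–5.5.

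### 5.1 Statement of main results

In the original units of A.1, put
$$t_0=C\big(k\ln N+\ln(1+\sqrt n\,\|x^*\|/\sigma)\big).$$
Running times count arithmetic operations. As before, $\kappa=1-\alpha+k/n$.

**Theorem 5.1 (Upper bounds; arbitrary matrices).** Assume A.1 and A.2. With probability at least $1-(C\varepsilon)^r-2e^{-r\ell_r}$:

(a) For every $\alpha\ge1-\gamma r$, all $\alpha$-stable supports are within distance $2(r-1)$ of $\hat\Gamma$. In particular, $|\mathcal S_\alpha|\le e^{4r\ell_r}$.

(b) After any $t\ge t_0$ iterations, IHT with $\alpha=1$ selects a support within distance $12r$ of $\hat\Gamma$. If $r=1$, it converges to $\hat x$.

(c) The minimizer $\hat x$ can be computed, with a certificate of optimality, in time $e^{Cr\ell_r}\operatorname{poly}(N,t_0)$.

**Corollary 5.2 (Upper bounds; Gaussian matrices).** Assume A.1. Let $A$ be Gaussian, $n\le k^2$ and $\alpha\in[1/2,1]$. With probability at least $1-5e^{-\kappa k}$,
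$$\ln|\mathcal S_\alpha|\le C\kappa k\ell^4 .$$
With probability at least $1-5e^{-k^2/n}$, the minimizer is computed and certified in time $\exp(Ck^2\ell^4/n)\operatorname{poly}(N,t_0)$.

**Theorem 5.3 (Exponentially many stable points).** Assume A.1 and A.3. Let $C_0k\ell^3\le n\le k^2/(C_0\ln N)$ and $\alpha\in[1/2,1]$. With probability tending to one,
$$\ln|\mathcal S_\alpha|\ge c\,\kappa k .$$

**Theorem 5.4 (Lower bound for matrix-vector algorithms).** Assume A.1 and A.3. Fix $\nu>0$ and suppose
$$1\le T\le k^{-\nu}(k^2/n)^{1/3}.$$
Then every $T$-query algorithm returns $\hat\Gamma$ with probability tending to zero. This remains true if the algorithm is told $x^*$ and $\sigma$.

### 5.2 Discussion of results

**Proportional growth.** In the framework of [1], let $n/N\to\delta>0$ and $k/n\to\rho>0$, with $\rho\ln^3(e/\delta\rho)$ below a small absolute constant. For $\|x^*\|_0\le k/2$ and $\alpha\in[1/2,1]$, with probability tending to one,
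$$c\rho(1-\alpha+\rho)\le\frac1n\ln|\mathcal S_\alpha|\le C\rho(1-\alpha+\rho)\ln^4\frac e{\delta\rho}.$$
Moreover, $n^{1/3-\nu}$ products do not suffice to find $\hat\Gamma$. We have not optimized the constants and claim no numerical phase transition.

**The role of noise and of the signal.** If $e=0$ and $R_{2k}<1/3$, inequality (4.2) shows that $x^*$ is the only stable point for $\alpha\ge1/2$. Theorem 5.3 holds for every $\sigma>0$, so the count is discontinuous at zero noise. By (4.2), the new stable points all remain close to $x^*$. They obstruct exact minimization, while estimation stays accurate.

The lower bounds need some restriction on the signal. If $x^*$ has $k$ sufficiently large entries, (4.2) forces every stable support to be the true one.

**Why $k^2/n$ appears.** Heuristically, exchanging $m$ indices perturbs the other correlations by a relative amount $\sqrt{m/n}$. Ignoring logarithms, about $k\sqrt{m/n}$ coordinates lie that close to the threshold. The exchange can sustain itself when this number is at least $m$, that is, when $m\le k^2/n$.

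**Other measurement matrices.** Theorem 5.1 uses only the randomness of the noise. Randomly subsampled cosine transforms satisfy $R_s\le C\sqrt{s\ln^4N/n}$ with high probability when the right side is below one [20, Chapter 12]. So A.2 holds with $r=\lceil Ck^2\ln^6N/n\rceil$, provided this is at most $k$.

**The cost of certification.** Improving the exponent in Corollary 5.2 would have a consequence for a known problem. Suppose a solver always returns either a global minimizer or "fail", and answers with probability $p$ on Gaussian instances with $x^*=0$.

Given $A$, draw standard Gaussian vectors $b\in\mathbb R^n$ and $w\in\mathbb R^N$, and call the solver on $(A+N^{-3}bw^T,\,b)$. Accept if it returns a solution with nonzero residual. If $A$ has a nonzero $k$-sparse null vector, the optimal residual is almost surely zero, so we do not accept. If $A$ is Gaussian, the perturbation changes the law by at most $N^{-3/2}$ in total variation, so we accept with probability at least $p-N^{-3/2}$.

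The solver thus certifies that every $k$ columns of $A$ are independent. The fastest method we know for this takes time $\exp(\tilde O(k^2/n))$ [13]. Ding, Kunisky, Wein and Bandeira [14] give low-degree evidence that this exponent is necessary for the related task of certifying restricted isometry. This supports, but does not prove, the optimality of our exponent among certifying solvers.

### 5.3 Proof of the upper bounds

**Proof of Theorem 5.1.** Part (a) follows from Lemmas 4.1 and 3.3 and from (2.1).

Every coefficient of every $x^\Gamma$ is Gaussian with variance at least $1/2$. By a union bound, they all exceed $N^{-5k}$ in magnitude, except with probability at most $2N^{-4k}\le e^{-r\ell_r}$.

Apply Lemma 3.4 to $\hat\Gamma$, whose depth is at most $r-1$. Lemma 4.1 bounds $\|\hat x\|$, so for $t\ge t_0$,
$$\|x^t-\hat x\|_1<y_1+10\,\theta\sqrt{r(r-1)}.$$
Each missed index of $\hat\Gamma$ contributes at least $y_1\ge0.9\,\theta$ to the left side. Hence at most $12r$ are missed. If $r=1$, the depth is zero and Lemma 3.4 gives convergence. This proves (b).

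For (c), first verify A.2 by enumeration. At iterations $t=1,2,4,\dots$, find the best support within distance $12r$ of the current one. Stop if that support is $\alpha_0$-stable, has $\theta>0$ and depth less than $r$, and has no better support within distance $2r$. Lemma 3.3 shows that a support passing this test is optimal. By (b), the test is passed once $t\ge t_0$, and (2.1) bounds the cost. ∎

**Proof of Corollary 5.2.** Take $r=\lceil C\kappa k\ell^3\rceil$ with $C$ large. If $r>k$, both claims follow by enumerating all supports.

Otherwise put $\gamma=\varepsilon_0/(k\ell_r)$. Since $r\ge k^2/n$ and $n\le N$, we have $\ell_r\le2\ell$. Thus $\gamma r\ge1-\alpha$, and (2.2) gives $R_{2r}\le\gamma r$ except with probability $2e^{-r}$. Now apply Theorem 5.1, taking $\alpha=1$ for the running time. ∎

### 5.4 Proof of Theorem 5.3

We construct a map on noise vectors that locally increases Gaussian measure by an exponential factor. Such a map must have large fibres. We then show that large fibres require many stable points.

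Let $t=c_1\kappa$, where $c_1$ is a small absolute constant chosen before $C_0$. Put
$$S=tk\ell/16,\qquad K=e^{S/(8\ell)}.$$
Fix $A$. Let $\Omega$ be the set of generic noise vectors for which the conclusions of Lemmas 4.2 and 4.3 hold and $|\mathcal S_\alpha|\le K$. Since $S\to\infty$, it suffices to prove $\mathbb P(\Omega\mid A)\le e^{-S/2}$.

*Step 1: the map.* Define $\Phi(e)=e-t\phi(e)$. On each cell $\{\hat\Gamma=\Gamma\}$, this map is affine and injective, with Jacobian $(1-t)^k\ge e^{-2tk}$. On $\Omega$, Lemma 4.2(b) gives
$$\|\Phi(e)\|^2\le\|e\|^2-tk\ell/4.$$
For $\ell\ge32$, the map therefore multiplies the Gaussian measure of each cell of $\Omega$ by at least $e^S$. It remains to prove that every fibre of $\Phi|_\Omega$ has at most $e^{S/2}$ points.

*Step 2: fibre points lie near stable points.* Let $e,e'\in\Omega$ lie in one fibre, and put $D=\|\phi-\phi'\|\le C\sqrt{k\ell}$. Then $e-e'=t(\phi-\phi')$, so Lemma 3.1(c) gives
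$$\Psi(\hat x')-\Psi(\hat x)\le2tD^2\le\kappa k\ell/4.$$
Start from the support of $\hat x'$ and apply Lemma 4.3 repeatedly, with noise $e$. We reach an $\alpha$-stable support $\Gamma$ after
$$d\le\frac{2tD^2}{c\kappa\ell}\le\frac{Cc_1D^2}{\ell}$$
swaps. Put $h=\hat x'-x^\Gamma$. At most $d$ of its nonzero entries lie outside $\Gamma$, so
$$2tD^2\ge\Psi(\hat x')-\Psi(x^\Gamma)\ge\|Ah\|^2-2\theta\sqrt d\,\|h\|.$$
By Lemma 4.2, $\theta\le C\sqrt\ell$ and $\|h\|\le2\|Ah\|$. Hence $\|Ah\|^2\le Cc_1D^2\le D^2/16$.

Thus $\phi'$ is within $D/4$ of one of at most $K$ points $A(x^\Gamma-x^*)$, and these points depend only on $e$.

*Step 3: counting a fibre.* Give the fibre the distance $\|\phi-\phi'\|$. By Step 2, each ball of radius $D$ centred in the fibre is covered by at most $K$ balls of radius $D/2$ centred in the fibre. The whole fibre has diameter at most $C\sqrt{k\ell}$.

Halve the radius $\lfloor2\ell\rfloor$ times. By Lemma 4.2(b), points at distance $D$ have optimal supports at distance at most $CD^2/\ell$. For large $\ell$, the supports in each final ball are therefore within distance $ke^{-2\ell}$ of the support at its centre.

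Distinct fibre points have distinct supports, because $\Phi$ is injective on cells. By (2.1), a final ball has at most $\exp(6k\ell e^{-2\ell})$ points. This is at most $e^{S/4}$ for large $\ell$, since $\kappa\ge k/N\ge e^{-\ell}$. The fibre has at most $K^{2\ell}e^{S/4}=e^{S/2}$ points. ∎

### 5.5 Proof of Theorem 5.4

We run the algorithm on noise vectors that approach $e$. If all these runs succeed, Lemma 4.5 forces $e^T\phi$ to be at most about $k$, contrary to Lemma 4.2(b).

By fixing the best random seed, we may assume the algorithm is deterministic. The hypotheses imply $k\ell\le n\le k^2$. Put $\omega=k^{\nu/4}$ and $a_j=\omega^j$. Fix an integer $J$, depending only on $\nu$, with $a_J\ge k^5$.

With independent standard Gaussian vectors $\xi_1,\dots,\xi_J$, define
$$e^j=\frac{a_je+\xi_j}{\sqrt{1+a_j^2}},\qquad\zeta_j=e-\sum_{i=1}^ja_i\xi_i,\qquad\lambda_j^2=1+\sum_{i=1}^ja_i^2 .$$
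Each $e^j$ is standard Gaussian. Computing covariances shows that $\zeta_j\sim\mathcal N(0,\lambda_j^2I)$ is independent of $\mathcal F_j:=\sigma(A,e^1,\dots,e^j)$. Also, $e-\zeta_j/\lambda_j^2$ is $\mathcal F_j$-measurable, and $\lambda_j=O(a_j)$.

Let $\mathcal W$ be the event that the algorithm succeeds on all of $e,e^1,\dots,e^J$, with the same matrix $A$. We first show that $\mathbb P(\mathcal W)\to0$. Here "$X=O_P(a)$ on $\mathcal W$" means that $X\mathbf 1_{\mathcal W}/a$ is bounded in probability, and $o_P$ is used similarly.

*Step 1: extended runs.* A *run* on a noise vector does the following. It queries $Ax^*$, forms $b$, and calls the algorithm to obtain $\Gamma$. Starting from $x^*_\Gamma$, it performs $O(\ln k)$ unit gradient steps restricted to $\Gamma$, producing $\tilde x$. It then queries $A\tilde x$ and $A^Tb$. Each right query is followed by the left query required in Section 4.3.

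A run uses at most $T'=O(T\ln k)$ queries, so $T'^2/n\to0$. Suppose it succeeds and the conclusions of Lemma 4.2 hold. Then each gradient step halves the error, so we can ensure
$$\|A(\tilde x-\hat x)\|\le\tau:=a_J^{-2},\qquad\Psi(\tilde x)\le\Psi(\hat x)+\tau^2.$$

Let $U^j$ be the left query space of the run on $e^j$. It contains $Ax^*$. Let $\Pi_j$ project onto $(U^1+\dots+U^j)^\perp$, with $\Pi_0=I$. Then $\Pi_j$ is $\mathcal F_j$-measurable.

*Step 2: the unexplored part of $\phi$ is small.* Let $\Psi^j,\hat x^j,\phi^j$ correspond to $e^j$, and put $X_j=\Psi^j(\hat x)-\Psi^j(\hat x^j)\ge0$.

Since $\|\phi\|^2\le2e^T\phi$, we have $e^T\phi\le2\max_{|S|\le2k}\|P_Se\|^2$, whose mean is at most $Ck\ell$. Lemma 3.1(c) and the exchangeability of $(e,e^j)$ give
$$\mathbb EX_j\le4\,\mathbb E(e-e^j)^T\phi=4\Big(1-\frac{a_j}{\sqrt{1+a_j^2}}\Big)\mathbb E\,e^T\phi\le\frac{Ck\ell}{a_j^2}.$$

Condition on the noise vectors and apply Lemma 4.5 with $\eta=1/(\omega\sqrt{nT'})$. Phase one is the run on $e^j$, and phase two is the run on $e$. Replacing exact minimizers by the computed vectors changes objective values by $O_P(\tau\sqrt n)$, and $\tau\sqrt n\le k\ell/a_j^2$. Thus, on $\mathcal W$,
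$$\|\Pi_j\phi\|=O_P\Big(\frac1{a_j}\sqrt{\frac{k\ell}\eta}\Big),\qquad0\le j\le J.\tag{5.1}$$
The case $j=0$ follows from Lemma 4.2(b).

*Step 3: an almost conserved quantity.* Put $M_j=\zeta_j^T\Pi_j\phi$, so that $M_0=e^T\phi$. Then
$$M_j-M_{j-1}=-a_j\,\xi_j^T\Pi_{j-1}\phi-\zeta_j^T(\Pi_{j-1}-\Pi_j)\phi .$$
The vector $\xi_j$ is independent of $\Pi_{j-1}\phi$. The projection $\Pi_{j-1}-\Pi_j$ has rank at most $T'$ and is independent of $\zeta_j$. By (5.1), on $\mathcal W$,
$$|M_j-M_{j-1}|\le O_P(a_j\sqrt{T'})\,\|\Pi_{j-1}\phi\|=O_P\big(\omega\sqrt{T'k\ell/\eta}\big)=o_P(k\ell).$$
The last step uses
$$\frac{\omega^2T'}{\eta k\ell}=\frac{\omega^3T'^{3/2}\sqrt n}{k\ell}=O\big(k^{-3\nu/4}\ln^{3/2}k\big).$$
Since $J$ is fixed, Lemma 4.2(b) gives
$$M_J\ge k\ell/8-o_P(k\ell)\quad\text{on }\mathcal W.\tag{5.2}$$

*Step 4: the finest scale.* Lemma 4.4 with $t=k^{-3}$, together with Lemma 3.1(c), gives
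$$\|\phi-\phi^J\|\le2k^3\|e-e^J\|=o_P(1)$$
with probability tending to one. By Lemma 4.2(b), the optimal supports for $e$ and $e^J$ then coincide.

Let $P$ project onto the span of the optimal columns for $e^J$. When the supports coincide, $\phi=P\zeta_J/\lambda_J^2+\psi$, where $P$ and $\psi$ are $\mathcal F_J$-measurable. Therefore
$$M_J\le\frac{\|P\Pi_J\zeta_J\|\,\|P\zeta_J\|}{\lambda_J^2}+\zeta_J^T\Pi_J\psi .$$
The matrices $P\Pi_J$ and $P$ are contractions of rank at most $k$, independent of $\zeta_J$. So the first term is at most $2k$ with probability tending to one.

The second term is $O_P(\lambda_J)\|\Pi_J\psi\|$, and $\|\Pi_J\psi\|\le\|\Pi_J\phi\|+\|P\zeta_J\|/\lambda_J^2$. By (5.1), this term is $o_P(k\ell)$ on $\mathcal W$. Hence $M_J\le2k+o_P(k\ell)$ on $\mathcal W$. As $\ell\ge32$, comparison with (5.2) forces $\mathbb P(\mathcal W)\to0$.

*Step 5: from all runs to one run.* We use positivity of the Ornstein–Uhlenbeck operator, in the spirit of [19]. Let $\mathcal A$ be the set of pairs $(A,e)$ on which the algorithm succeeds, and let $p=\mathbb P(\mathcal A)$.

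The operator $\mathcal O_jF=\mathbb E[F(A,e^j)\mid A,e]$ is the square of a self-adjoint Markov operator. Hence $\langle\mathbf 1_{\mathcal D},\mathcal O_j\mathbf 1_{\mathcal D}\rangle\ge\mathbb P(\mathcal D)^2$ for every event $\mathcal D$.

Apply this to $\mathcal D_j=\mathcal A\cap\{\mathcal O_j\mathbf 1_{\mathcal A}<p/(2J)\}$ to get $\mathbb P(\mathcal D_j)\le p/(2J)$. The $e^j$ are independent given $(A,e)$, so
$$\mathbb P(\mathcal W)=\mathbb E\Big[\mathbf 1_{\mathcal A}\prod_{j=1}^J\mathcal O_j\mathbf 1_{\mathcal A}\Big]\ge\frac p2\Big(\frac p{2J}\Big)^J.$$
Thus $p\to0$. ∎

## 6 Conclusions and future directions

For Gaussian measurements with Gaussian noise and overestimated sparsity, the quantity $k^2/n$ governs problem (1.2) in the ranges of Section 5.1. Up to logarithms, it is the exponent of the number of fixed points of unit-step IHT, and it bounds the exponent of the time needed for an exact solution. When it is polynomially large in $k$, polynomially many matrix-vector products are necessary.

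Several questions remain. Our two counting bounds differ by a factor $\ell^4$. We do not expect the exponent $1/3$ in Theorem 5.4 to be sharp. The lower bounds are proved only for Gaussian matrices. Finally, we have no running-time lower bound for algorithms that read all of $A$ and need not certify their answer.

## Appendix A. Proofs of results in Section 4.2

Call $j$ *null* if $x_j^*=0$. With probability tending to one, $\|e\|^2/n\in[0.9,1.1]$. Given $e$, the $z_j$ are i.i.d. $\mathcal N(0,\|e\|^2/n)$.

**Proof of Lemma 4.2.** With probability tending to one, $R_{3k}\le C\sqrt{k\ell/n}$ by (2.2), and (4.1) holds with $r=k$. For large $\ell$ we also have $\mathbb P(z_j^2\ge\ell\mid e)\ge10k/N$. Chernoff's bound then supplies at least $2k$ null indices with $z_j^2\ge\ell$.

For (a), put $h=x^\Gamma-x^*$. The hypothesis says $\|Ah\|^2\le2z^Th$, so $\|h\|^2\le Ck\ell$. Choose a set $S$ of $k$ of the above null indices outside $\Gamma$. Then
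$$\|g_S\|=\|z_S-(Eh)_S\|\ge\sqrt{k\ell}-R_{3k}\|h\|\ge\sqrt{k\ell}/2,$$
which bounds $\theta$ from below. If $\Gamma$ is $\frac12$-stable, it contains at least $k/2$ null indices with $|h_i|\ge\theta/2$. This gives the upper bound on $\theta$.

For (b), choose a set $S$ of $\lceil k/2\rceil$ null indices with $z_j^2\ge\ell$. The vector $x^*+z_S$ is $k$-sparse, and
$$\Psi(x^*+z_S)\le\|e\|^2-\|z_S\|^2/2\le\|e\|^2-k\ell/4.$$
The remaining claims follow from (a) and Lemma 3.1(a). ∎

**Proof of Lemma 4.3.** Since $\kappa\le1$, Lemma 4.2 applies to $\Gamma$ and gives $\theta^2\ge\ell/4$. By (2.2), with probability tending to one,
$$R_2\le C\sqrt{\frac{\ln N}n}\le\frac C{\sqrt{C_0}}\,\frac kn .$$
If $1-\alpha\ge k/n$, Lemma 3.1(b) with $\beta=0$ suffices. Otherwise $\kappa k\ell/4\le k/100$, and it suffices to show that $\beta=ck/n$ is admissible. We do this by finding a set that every near-optimal support mostly contains.

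Given $e$, choose $a$ so that the expected number of null indices with $z_j^2>a$ is $0.4k$. The logarithmic derivative of the $\chi_1^2$ density is at least $-1$ on $[1,\infty)$. So the expected number with $z_j^2>a+1/5$ is at least $0.32k$.

Let $G$ consist of the $\lceil k/4\rceil$ null indices with largest $|z_j|$. By Chernoff's bound, with probability tending to one, fewer than $k/2$ null indices have $z_j^2>a$, and all indices in $G$ have $z_j^2>a+1/5$.

Put $u=x^*+z$, and let $W$ index its $k$ largest magnitudes. Then $G\subseteq W$ and $u_j^2\le a$ off $W$. Consequently
$$\|u_W\|^2-\|u_\Gamma\|^2\ge|G\setminus\Gamma|/5.$$
For any $x$, with $h=x-x^*$,
$$\Psi(x)=\|e\|^2-\|z\|^2+\|x-u\|^2+h^TEh.$$
Both $x=x^\Gamma$ and $x=u_W$ satisfy $\|h\|^2\le Ck\ell$. For the latter, use $\|h-z\|\le\|z\|$ and (4.1). It follows that
$$\frac k{100}\ge\Psi(x^\Gamma)-\Psi(u_W)\ge\frac{|G\setminus\Gamma|}5-CR_{2k}k\ell .$$
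Since $n\ge C_0k\ell^3$, we obtain $|G\setminus\Gamma|\le k/10$.

Now condition on $(e,z)$, which determines $G$. The components of the columns orthogonal to $e$ remain independent Gaussians. Fix $i\ne j$ and $v=A_i\pm A_j$. The component of $v$ orthogonal to $e$ has norm at least one, except with probability $e^{-cn}$.

Given such $A_i,A_j$, the products $A_l^Tv$ for $l\in G\setminus\{i,j\}$ are independent Gaussians of variance at least $1/n$. Each has magnitude below $c_2/\sqrt n$ with probability at most $c_2$. For small $c_2$, the probability that more than $k/10$ of them do so is at most $2^kc_2^{k/10}\le e^{-k}$. The hypotheses imply $k\ge C_0\ln N$, so we may take a union bound over $i$, $j$ and the sign.

For $i\in\Gamma$ and $j\notin\Gamma$, at least $k/25$ indices $l\in\Gamma\setminus i$ therefore satisfy $|A_l^Tv|\ge c_2/\sqrt n$. Hence
$$\|P_{\Gamma\setminus i}v\|^2\ge\tfrac12\|A_{\Gamma\setminus i}^Tv\|^2\ge ck/n,$$
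as required. ∎

**Proof of Lemma 4.4.** Map $b$ to $b'=(1-t)b+tA\hat x$. For every $k$-sparse $x$,
$$\|b'-Ax\|^2-\|b'-A\hat x\|^2=(1-t)\big(\Psi(x)-\Psi(\hat x)\big)+t\|A(x-\hat x)\|^2.$$
So $b'$ has the same minimizer as $b$ and satisfies the desired inequality. In particular, the map is injective.

Its Jacobian is $(1-t)^{n-k}$. It multiplies $\|e\|$ by at most $1+t$, because $\|b-A\hat x\|\le\|e\|$. Its image thus has probability at least $e^{-5tn}\,\mathbb P(\|e\|^2\le2n)\to1$. ∎

## References

[1] C. Cartis and A. Thompson. A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing. arXiv:1309.5406.

[2] T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. arXiv:0805.0510.

[3] B. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.

[4] D. Foster, H. Karloff and J. Thaler. Variable selection is hard. arXiv:1412.4832.

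[5] D. Bertsimas, A. King and R. Mazumder. Best subset selection via a modern optimization lens. arXiv:1507.03133.

[6] H. Hazimeh and R. Mazumder. Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. arXiv:1803.01454.

[7] A. Beck and Y. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. arXiv:1203.4580.

[8] M. Carlsson, D. Gerosa and C. Olsson. An unbiased approach to compressed sensing. arXiv:1806.05283.

[9] Y. Guo, Z. Zhu and J. Fan. Best subset selection is robust against design dependence. arXiv:2007.01478.

[10] J. Zhu, C. Wen, J. Zhu, H. Zhang and X. Wang. A polynomial algorithm for best-subset selection problem. *PNAS*, 2020.

[11] P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NIPS*, 2014.

[12] X.-T. Yuan, P. Li and T. Zhang. Exact recovery of hard thresholding pursuit. *NIPS*, 2016.

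[13] P. Koiran and A. Zouzias. Hidden cliques and the certification of the restricted isometry property. *IEEE Trans. Inform. Theory*, 2014.

[14] Y. Ding, D. Kunisky, A. Wein and A. Bandeira. The average-case time complexity of certifying the restricted isometry property. arXiv:2005.11270.

[15] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

[16] R. J. Tibshirani. Degrees of freedom and model search. *Statistica Sinica*, 2015.

[17] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 2011.

[18] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[19] B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. Preprint, 2025.

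[20] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[21] A. Argyriou, R. Foygel and N. Srebro. Sparse prediction with the $k$-support norm. *NIPS*, 2012.
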